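# A Short Convergence Proof for Pattern Search in Discrete L₁–Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bogani, Gasparo and Papini proved that their pattern search method for minimizing $\|A^Tx-b\|_1$ has limit points, all of them minimizers, when $A$ is rational and has full row rank. We derive this theorem from two elementary estimates, one based on the triangle inequality and the other on the pigeonhole principle. As in the original method, the search directions come from a finite set and conform to the nearby hyperplanes of nondifferentiability, and the steplength is updated by bounded integer powers of a fixed factor. Neither rationality nor the rank condition is needed, and the whole sequence of iterates converges to a minimizer.

**Keywords** Pattern search methods · Nonsmooth optimization · Linear L₁–estimation · Convergence analysis

## 1 Introduction

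The convergence theory of pattern search methods goes back to Torczon [1]. Lewis and Torczon [2] carried it over to linear constraints, and Audet and Dennis [3] to locally Lipschitz objectives; see [4] for a survey. These methods compare the objective at the iterate $x^k$ with its values at finitely many points $x^k+\Delta_kd$, and shrink the steplength $\Delta_k$ when none of them is better. Since any decrease is accepted, however small, it is not obvious that $\Delta_k$ ever becomes small. The classical argument confines the iterates to a mesh built from rational data. Audet [5] showed that, for general objectives, rationality requirements cannot simply be dropped, and that there may be infinitely many limit points.

Bogani, Gasparo and Papini [6] designed a pattern search method for the problem

$$\min_{x\in\mathbb R^n} f(x):=\|A^Tx-b\|_1,\qquad A\in\mathbb R^{n\times m},\quad b\in\mathbb R^m. \tag{1}$$

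Its directions are adapted to the hyperplanes of nondifferentiability near the iterate. Their main result [6, Theorem 4.2] says that, for rational $A$ of rank $n$, the iterates have limit points and every limit point solves (1). They later extended the approach to wider classes of structured nonsmooth problems [7, 8].

The proof in [6] is the simplest earlier one known to us. It shows that the level sets are compact and takes a convergent refining subsequence from the mesh theory of [3]. It then distinguishes smooth from nonsmooth limits and applies the results of [3] on Clarke derivatives. In the nonsmooth case it extracts a further subsequence and concludes with an optimality criterion for directional derivatives.

Our proof uses no mesh, no compactness and no derivatives, and it quotes no result from the literature. It consists of two estimates.

- If no trial point is better than $x^k$ and $\Delta_k$ is small, then $f(x^k)$ exceeds the optimal value by at most a constant times $\Delta_k$ (Lemma 3.1).
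- Over a fixed number of iterations, either the steplength shrinks or $f$ drops by at least a constant times the steplength (Lemma 4.1).

The second estimate makes the steplengths summable, so the iterates converge. The first shows that their limit is a minimizer.

Several ingredients have precedents. The use of cone generators comes from [2, 6], and our Lemma 3.1 is a finite-step counterpart of [6, Lemma 3.1 and Theorem 3.1]. For smooth problems, the steplength is known to bound a stationarity measure at unsuccessful iterations [9, 10]. Telescoping a merit function made of the objective and the steplength is a familiar device for methods that impose sufficient decrease; see e.g. [11, 12]. We have not found the pigeonhole argument of Lemma 4.1 in earlier work.

Section 2 describes the affine pieces of $f$, and Sect. 3 proves the first estimate. Section 4 contains the algorithm, the second estimate and the convergence theorem. Section 5, which the theorem does not depend on, deduces an R-linear rate. Section 6 closes with some comments.

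We write $a_j$ for the $j$th column of $A$ and $\|\cdot\|$ for the Euclidean norm. We also set $\rho_j(x):=a_j^Tx-b_j$, $L:=\sum_{j=1}^m\|a_j\|$ and $f^*:=\inf f\ge0$. A finite set *generates* the cone of its nonnegative linear combinations.

## 2 Background

The standing assumptions of [6] are $m>n$, $\operatorname{rank}(A)=n$ and $A\in\mathbb Q^{n\times m}$. Here $A$ and $b$ are arbitrary real data.

For each of the $2^m$ sign vectors $s\in\{-1,1\}^m$, define

$$f_s(x):=\sum_{j=1}^m s_j\rho_j(x),\qquad g_s:=\sum_{j=1}^m s_ja_j .$$

Since $f(x)=\sum_j|\rho_j(x)|$, we have, for all $x,y\in\mathbb R^n$,

$$f(x)=\max_s f_s(x),\qquad f_s(y)-f_s(x)=g_s^T(y-x). \tag{2}$$

## 3 Descent Directions

For $\delta>0$, let

$$\mathcal I(x,\delta):=\{j:\ |\rho_j(x)|\le\delta\|a_j\|\}.$$

This set indexes the hyperplanes $\rho_j=0$ lying within distance $\delta$ of $x$. Fix $\eta>0$.

**Definition 3.1** A finite set $\Gamma\subset\mathbb R^n$ *conforms at* $x$ if, for every choice of signs $\sigma_j\in\{-1,1\}$, $j\in\mathcal I(x,\eta)$, some subset of $\Gamma$ generates the cone

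$$\mathcal C_\sigma:=\{v\in\mathbb R^n:\ \sigma_ja_j^Tv\ge0\ \text{ for all } j\in\mathcal I(x,\eta)\}.$$

If $\mathcal I(x,\eta)$ is empty, the only such cone is $\mathbb R^n$, and the condition says that $\Gamma$ is a positive spanning set.

**Lemma 3.1** *Let $\Gamma$ conform at $x$, and let $\Delta,\delta>0$ satisfy $\Delta\|d\|\le\delta\le\eta$ for all $d\in\Gamma$. If $f(x+\Delta d)\ge f(x)$ for all $d\in\Gamma$, then*

$$f(x)\le f^*+2L\delta .$$

*Proof* Let $y\in\mathbb R^n$. Choose $\sigma$ with $y-x\in\mathcal C_\sigma$, and let $\mathcal G\subseteq\Gamma$ generate $\mathcal C_\sigma$. Since $\mathcal I(x,\delta)\subseteq\mathcal I(x,\eta)$, we can define a sign vector by

$$s_j:=\begin{cases}\sigma_j, & j\in\mathcal I(x,\delta),\\ \operatorname{sign}\rho_j(x), & j\notin\mathcal I(x,\delta).\end{cases}$$

For every $d\in\mathcal G$ and every $j$,

$$|\rho_j(x+\Delta d)|-|\rho_j(x)|\le\Delta\,s_ja_j^Td. \tag{3}$$

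If $j\in\mathcal I(x,\delta)$, this is the triangle inequality, because $s_ja_j^Td=|a_j^Td|$. Otherwise $|\Delta a_j^Td|\le\delta\|a_j\|<|\rho_j(x)|$, so the residual keeps its sign and (3) is an equality.

Summing (3) over $j$ gives $0\le f(x+\Delta d)-f(x)\le\Delta g_s^Td$ for all $d\in\mathcal G$. As $y-x$ is a nonnegative combination of these directions, $g_s^T(y-x)\ge0$. By (2) and the definition of $s$,

$$f(y)\ \ge\ f_s(y)\ \ge\ f_s(x)\ \ge\ f(x)-2\sum_{j\in\mathcal I(x,\delta)}|\rho_j(x)|\ \ge\ f(x)-2L\delta .$$

Now take the infimum over $y$. □

## 4 Algorithm and Convergence Results

We state the method of [6] without its rationality requirements.

**Algorithm 4.1** Data: $x^0\in\mathbb R^n$; real numbers $\Delta_0>0$, $\eta>0$ and $\tau>1$; integers $\alpha_L<0\le\alpha_U$; a finite set $\mathcal D\subset\mathbb R^n$. For $k=0,1,\dots$:

- **Step 1** Choose a set $\Gamma^k\subseteq\mathcal D$ that conforms at $x^k$.
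- **Step 2** If $f(x^k+\Delta_kd)<f(x^k)$ for some $d\in\Gamma^k$, the iteration is *successful*. Choose any $x^{k+1}\in x^k+\Delta_k\mathcal D$ with $f(x^{k+1})<f(x^k)$, and an integer $\alpha_k\in[0,\alpha_U]$.
- **Step 3** Otherwise the iteration is *unsuccessful*. Set $x^{k+1}:=x^k$ and choose an integer $\alpha_k\in[\alpha_L,-1]$.
- **Step 4** Set $\Delta_{k+1}:=\tau^{\alpha_k}\Delta_k$.

**Remark 4.1** Every run of [6, Algorithm 4.1] is a run of this algorithm. In [6], $\Gamma^k$ is a positive basis if $\mathcal I(x^k,\eta)$ is empty. Otherwise it is a union of generating sets of the polar cones $\mathcal K^0_\sigma(x^k,\eta)=\mathcal C_{-\sigma}$, taken over all $\sigma$. In both cases it conforms at $x^k$. Moreover, [6, Sect. 4] prescribes reusing $\Gamma^k$ whenever the index set $\mathcal I(x^k,\eta)$ recurs, and takes all optional directions from one finite set $\Lambda$. Hence $\mathcal D:=\Lambda\cup\bigcup_k\Gamma^k$ is finite.

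A single successful step may cross a hyperplane and gain almost nothing. The next lemma avoids this difficulty by comparing two iterates on the same affine piece, where the gain depends only on the piece and the displacement.

**Lemma 4.1** *Let $T:=2^m(\alpha_U+1)$. There is $c>0$ such that the iterates of Algorithm 4.1 satisfy*

$$f(x^{k+T})+c\,\Delta_{k+T}\ \le\ f(x^k)+c\,\Delta_k/\tau\qquad\text{for all }k. \tag{4}$$

*Proof* Let $\mathcal Z$ be the finite set of all sums of at most $T$ vectors of the form $\tau^ed$, where $d\in\mathcal D$, $e\in\mathbb Z$ and $|e|\le T(\alpha_U-\alpha_L)$. Repeated terms and the empty sum are allowed. By Steps 2–4,

$$(x^q-x^p)/\Delta_{k+T}\in\mathcal Z\qquad\text{whenever } k\le p<q\le k+T. \tag{5}$$

Choose $c>0$ no larger than any of the finitely many nonzero numbers $|g_s^Tz|$, with $s\in\{-1,1\}^m$ and $z\in\mathcal Z$.

If $\Delta_{k+T}<\Delta_k$, then $\Delta_{k+T}\le\Delta_k/\tau$, because their ratio is an integer power of $\tau$. Since $\{f(x^k)\}$ is nonincreasing, (4) follows.

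Suppose instead that $\Delta_{k+T}\ge\Delta_k$. Let $\nu$ be the number of successful iterations among $k,\dots,k+T-1$. Then

$$0\le\alpha_k+\dots+\alpha_{k+T-1}\le\nu\alpha_U-(T-\nu),$$

so $\nu\ge2^m$. Thus $f$ takes more than $2^m$ distinct values at $x^k,\dots,x^{k+T}$. At each of these points, $f$ agrees with one of the $2^m$ functions $f_s$. By the pigeonhole principle, there are indices $k\le p<q\le k+T$ and a single $s$ with

$$f_s(x^p)=f(x^p)>f(x^q)=f_s(x^q).$$

By monotonicity, (2), (5) and the choice of $c$,

$$f(x^k)-f(x^{k+T})\ \ge\ f(x^p)-f(x^q)\ =\ |g_s^T(x^q-x^p)|\ \ge\ c\,\Delta_{k+T}.$$

This again gives (4). □

**Theorem 4.1** *For any real $A$ and $b$, every sequence $\{x^k\}$ generated by Algorithm 4.1 converges to a minimizer of $f$.*

*Proof* Put $\Phi_k:=f(x^k)-f^*+c\Delta_k\ge0$ and $R:=\max_{d\in\mathcal D}\|d\|$. Inequality (4) reads

$$c\,(1-1/\tau)\,\Delta_k\le\Phi_k-\Phi_{k+T}. \tag{6}$$

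Summing over $k$ gives $c(1-1/\tau)\sum_k\Delta_k\le\Phi_0+\dots+\Phi_{T-1}<\infty$. Since $\|x^{k+1}-x^k\|\le R\Delta_k$, the iterates converge to some point $x^*$.

Also $\Delta_k\to0$, so infinitely many iterations are unsuccessful. For all sufficiently large unsuccessful $k$, we have $R\Delta_k\le\eta$, and Lemma 3.1 with $\delta=R\Delta_k$ gives

$$f(x^k)\le f^*+2LR\,\Delta_k. \tag{7}$$

Letting $k\to\infty$ through these indices yields $f(x^*)=f^*$. □

By Remark 4.1, this proves [6, Theorem 4.2] in full: the iterates have exactly one limit point, and it is a minimizer. No nondegeneracy condition on the hyperplanes has been used.

## 5 Rate of Convergence

The same two estimates also give a rate.

**Corollary 5.1** *For every run of Algorithm 4.1, with limit $x^*$, the quantities $\Delta_k$, $f(x^k)-f^*$ and $\|x^k-x^*\|$ are $O(r^k)$ for some $r\in(0,1)$.*

*Proof* For large $k$, let $u$ be the last unsuccessful iteration before $k$. Then (7) holds at $u$, and $\Delta_k\ge\Delta_{u+1}\ge\tau^{\alpha_L}\Delta_u$. Hence

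$$f(x^k)-f^*\le f(x^u)-f^*\le M\Delta_k,\qquad M:=2LR\,\tau^{-\alpha_L}.$$

So $\Phi_k\le(M+c)\Delta_k$, and (6) gives $\Phi_{k+T}\le\theta\,\Phi_k$ for all large $k$, where

$$\theta:=1-\frac{c(1-1/\tau)}{M+c}\in(0,1).$$

Therefore $\Phi_k=O(r^k)$ with $r:=\theta^{1/T}$. This bounds $\Delta_k$ and $f(x^k)-f^*$. Finally, $\|x^k-x^*\|\le R\sum_{i\ge k}\Delta_i=O(r^k)$. □

This rate is only qualitative, since $T$ is exponential in $m$ and $c$ may be very small.

## 6 Concluding Remarks

The two lemmas use different features of the method. Lemma 3.1 is the only place where the directions must conform. Lemma 4.1 needs only the acceptance and steplength rules, finitely many directions and finitely many affine pieces. This last property takes over the role of the rational mesh, which explains why Theorem 4.1 does not conflict with the examples for general objectives in [5].

The implementation in [6, Sect. 5] obtains its generators from a singular value decomposition, and its authors point out that they need not be rational. Theorem 4.1 shows that irrational generators do no harm in exact arithmetic, provided that the directions still come from a finite set.
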